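# A SHORT PROOF OF THE DONTCHEV–ROCKAFELLAR CHARACTERIZATION OF UPPER-LIPSCHITZ STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Karush-Kuhn-Tucker pair of a finite-dimensional nonlinear program with $\mathcal C^2$ data and canonical perturbations. Dontchev and Rockafellar showed that local optimality, together with existence and upper-Lipschitz behavior of the perturbed pairs, is equivalent to the strict Mangasarian-Fromovitz condition together with the second-order sufficient condition. We give a short proof in which the only result quoted from optimization theory is the Fritz John multiplier rule. It uses no second-order necessary condition, no metric regularity or implicit function theorem, and no stability theory for generalized equations.

## 1. INTRODUCTION

Let $g_0:\mathbb R^l\times\mathbb R^n\to\mathbb R$ and $g:\mathbb R^l\times\mathbb R^n\to\mathbb R^m$ be of class $\mathcal C^2$. For a parameter $p=(v,u,w)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^l$ we study the problem

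$$\text{minimize } f(p,x):=g_0(w,x)+\langle v,x\rangle\quad\text{subject to}\quad G(p,x):=g(w,x)-u\in K, \tag{1}$$

where $K=\{0\}^r\times\mathbb R_-^{m-r}$. Its feasible set is $C(p)$ and its set of local minimizers is $X(p)$. With $L(p,x,y)=f(p,x)+\langle y,G(p,x)\rangle$ and $Y=\mathbb R^r\times\mathbb R_+^{m-r}$, the Karush-Kuhn-Tucker (KKT) system reads

$$\nabla_xL(p,x,y)=0,\qquad G(p,x)\in K,\qquad y\in Y,\qquad \langle y,G(p,x)\rangle=0. \tag{2}$$

Its solutions $(x,y)$ form the set $S_{\rm KKT}(p)$, and their $x$-components form the set $X_{\rm KKT}(p)$ of stationary points. We also put $S(p)=\{(x,y)\in S_{\rm KKT}(p)\mid x\in X(p)\}$.

Our main subject is Theorem 2.6 of Dontchev and Rockafellar [5], which characterizes the upper-Lipschitz stability of $S_{\rm KKT}$ at a local minimizer. Section 2 proves it in full. The main step is to obtain the second-order sufficient condition by comparing two values of the objective in a suitably perturbed problem.

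The remaining sections are not needed for that proof. They rederive two results that rest on the theorem in [5]: Theorem 3.3 on stationary points and Theorem 4.2 on strong regularity. For the latter we also quote invariance of domain. Theorems 3.1 and 3.6 of [5] are not treated.

The closest earlier work, besides [5], is that of Bonnans [1] and of Cibulka, Dontchev and Kruger [2]. Extensions to nonpolyhedral constraints appear in [3] and [10]. We compare the arguments at the end of Section 2.

We use the *Fritz John rule* [9] in the following form: if $x\in X(p)$, there exist $\lambda\ge0$ and $y\in Y$, not both zero, with

$$\lambda\nabla_xf(p,x)+\nabla_xG(p,x)^\top y=0,\qquad\langle y,G(p,x)\rangle=0. \tag{3}$$

Norms are Euclidean and $\mathbb B$ is the closed unit ball. Throughout, $(x_0,y_0)\in S_{\rm KKT}(p_0)$ is fixed. Constraints inactive at $(p_0,x_0)$ stay inactive nearby and have zero multipliers there, so we delete them. After translating the variables and absorbing $v_0,u_0$ into the data, we may assume

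$$p_0=0,\qquad x_0=0,\qquad f(0,0)=0,\qquad G(0,0)=0.$$

Put $A=\nabla^2_{xx}L(0,0,y_0)$ and $B=\nabla_xG(0,0)$, and let $b_i$ be the rows of $B$. As $(p,x)\to0$,

$$G(p,x)=Bx+O(|p|+|x|^2), \tag{4}$$

$$L(0,x,y_0)=\tfrac12\langle x,Ax\rangle+o(|x|^2), \tag{5}$$

$$\nabla_xL(p,x,y_0)=Ax+O(|p|)+o(|x|). \tag{6}$$

Let $I_2=\{i>r\mid y_{0i}=0\}$, and let $I_1$ consist of the other indices. The *strict Mangasarian-Fromovitz condition* requires that the $b_i$, $i\in I_1$, be linearly independent and that some $z$ satisfy $\langle b_i,z\rangle=0$ on $I_1$ and $\langle b_i,z\rangle<0$ on $I_2$. (In [5] this is required for some multiplier. The condition forces the multiplier to be unique, by Lemma 2.2 below, so the definitions agree.) The *second-order sufficient condition* requires $\langle d,Ad\rangle>0$ for every nonzero $d$ in the cone

$$D=\{d\mid Bd\in K,\ \langle y_0,Bd\rangle=0\}=\{d\mid\langle b_i,d\rangle=0\text{ on }I_1,\ \langle b_i,d\rangle\le0\text{ on }I_2\}.$$

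## 2. UPPER-LIPSCHITZ BEHAVIOR OF THE KKT MAP

**Definition 2.1.** *Let $\Gamma$ be a set-valued map with $z_0\in\Gamma(p_0)$. It is* locally upper-Lipschitz *at $(p_0,z_0)$ if there is $M>0$ such that $|z-z_0|\le M|p-p_0|$ for all $(p,z)$ in its graph near $(p_0,z_0)$. It is* locally nonempty-valued *there if each neighborhood of $z_0$ meets $\Gamma(p)$ for all $p$ sufficiently near $p_0$.*

We begin with the multipliers. The equivalence in the next lemma is due to Kyparisis [8]. Note that the estimate (7) does not require $x$ to be feasible.

**Lemma 2.2.** *The strict Mangasarian-Fromovitz condition holds if and only if $y_0$ is isolated among the multipliers for $(p_0,x_0)$, and then $y_0$ is the only one. In that case there is $\gamma>0$ such that, for $(p,x)$ near $0$,*

$$y\in Y,\quad\nabla_xL(p,x,y)=0\quad\Longrightarrow\quad|y-y_0|\le\gamma(|p|+|x|), \tag{7}$$

*and $x\in X(p)$ implies $x\in X_{\rm KKT}(p)$.*

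*Proof.* The multipliers for $(0,0)$ are the $y\in Y$ with $B^\top(y-y_0)=0$. The convex set $Y-y_0$ generates the closed cone $T=\{\eta\mid\eta_i\ge0\text{ on }I_2\}$. Hence isolatedness and uniqueness of $y_0$ both amount to

$$T\cap\ker B^\top=\{0\}. \tag{8}$$

Suppose the strict Mangasarian-Fromovitz condition holds and $\eta\in T\cap\ker B^\top$. Then $\langle\eta,Bz\rangle=0$ gives $\eta_i=0$ on $I_2$, and independence gives $\eta=0$. Conversely, (8) yields the independence and shows that the closed convex set $\operatorname{conv}\{b_i\}_{i\in I_2}+\operatorname{span}\{b_i\}_{i\in I_1}$ omits $0$. The negative of its shortest element serves as $z$. (Take $z=0$ if $I_2=\emptyset$.)

By (8) and compactness, there is $c>0$ with

$$|\nabla_xG(p,x)^\top\eta|\ge c|\eta|\quad\text{for all }\eta\in T\text{ and all }(p,x)\text{ near }0.$$

Since $Y\subset T$, this excludes $\lambda=0$ in (3), so local minimizers are stationary. For $y$ as in (7) and $\eta=y-y_0$, the left side equals $|\nabla_xL(p,x,y_0)|$, and (7) follows from (6). □

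The next lemma is the main step. Instead of bending a direction $d\in D$ into a feasible arc, we move the constraints by $O(t^2)$ so that $td$ itself becomes feasible. No constraint qualification is involved.

**Lemma 2.3.** *If $x_0\in X(p_0)$ and $X$ is locally upper-Lipschitz at $(p_0,x_0)$, then the second-order sufficient condition holds at $(p_0,x_0,y_0)$.*

*Proof.* Choose $\delta>0$ so that $0$ minimizes $f(0,\cdot)$ on $C(0)\cap2\delta\mathbb B$, and so that $|x|\le M|p|$ for $x\in X(p)\cap\delta\mathbb B$ and $p$ near $0$. Then $0$ is the only minimizer on $C(0)\cap\delta\mathbb B$, because any other would belong to $X(0)$.

Fix a unit vector $d\in D$ and $\varepsilon>0$. For small $t>0$ put

$$p_t=(-\varepsilon td,\,u_t,\,0),\qquad u_t=G(0,td)-tBd=O(t^2).$$

Then $G(p_t,td)=tBd\in K$, so the compact set $C(p_t)\cap\delta\mathbb B$ contains $td$. A minimizer $x_t$ of $f(p_t,\cdot)$ on this set satisfies

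$$f(p_t,x_t)\le f(p_t,td). \tag{9}$$

As $t\downarrow0$, every cluster point $x$ of $x_t$ lies in $C(0)\cap\delta\mathbb B$ and has $f(0,x)\le0$. Thus $x_t\to0$. For small $t$ we therefore have $x_t\in X(p_t)$, and so $|x_t|\le M|p_t|\le2M\varepsilon t$.

Add to (9) the inequality $\langle y_0,G(p_t,x_t)\rangle\le0=\langle y_0,G(p_t,td)\rangle$. The term $-\langle y_0,u_t\rangle$ cancels, leaving

$$L(0,x_t,y_0)-\varepsilon t\langle d,x_t\rangle\le L(0,td,y_0)-\varepsilon t^2.$$

Divide by $t^2$ and let $t\downarrow0$. By (5) and the bound on $x_t$,

$$\tfrac12\langle d,Ad\rangle\ge\varepsilon-2M(1+M\|A\|)\,\varepsilon^2.$$

The right side is positive for small $\varepsilon$. □

Perturbed minimizers are supplied by an exact penalty.

**Lemma 2.4.** *If $x_0$ is a strict local minimizer for $p_0$ and the strict Mangasarian-Fromovitz condition holds, then $X$ is locally nonempty-valued at $(p_0,x_0)$.*

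*Proof.* For $z\in\mathbb R^m$, let $z^+$ be obtained by replacing $z_i$ with $\max\{z_i,0\}$ for $i>r$. Then $z^+\in Y$, the vector $z^+$ vanishes exactly when $z\in K$, and $|z^+|^2$ has gradient $2z^+$. Put

$$\Phi(p,x)=f(p,x)+\kappa\,|G(p,x)^+|.$$

Take any $\delta>0$ so small that (7) holds for $|p|,|x|\le\delta$ and $f(0,\cdot)>0$ at the points of $C(0)$ on the sphere $|x|=\delta$. The open sets $\{x\mid\Phi(0,x)>0\}$ increase with $\kappa$ and cover this sphere. Hence we can fix $\kappa>|y_0|+2\gamma\delta$ so that $\Phi(0,\cdot)>0=\Phi(0,0)$ on the whole sphere. For $p$ near $0$, the minimum of $\Phi(p,\cdot)$ over $\delta\mathbb B$ is then attained at an interior point $x$.

If $x\notin C(p)$, differentiation at $x$ gives $\nabla_xL(p,x,y)=0$ for $y=\kappa\,G(p,x)^+/|G(p,x)^+|\in Y$. This contradicts (7), since $|y|=\kappa$. So $x\in C(p)$. As $\Phi(p,\cdot)=f(p,\cdot)$ on $C(p)$, we get $x\in X(p)$. □

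**Theorem 2.5** ([5], Theorem 2.6). *For $(x_0,y_0)\in S_{\rm KKT}(p_0)$, conditions* (i) *and* (ii) *are equivalent:*

(i) *$x_0\in X(p_0)$, and $S_{\rm KKT}$ is locally upper-Lipschitz and locally nonempty-valued at $(p_0,x_0,y_0)$;*

(ii) *both the strict Mangasarian-Fromovitz condition and the second-order sufficient condition are satisfied at $(p_0,x_0,y_0)$.*

*The equivalence persists if nonemptiness is omitted from* (i). *Under* (ii), *the smaller map $S$ is also locally nonempty-valued.*

*Proof.* Assume (i) without nonemptiness. Then $y_0$ is an isolated multiplier. By Lemma 2.2 the strict Mangasarian-Fromovitz condition holds, and every $x\in X(p)$ with $(p,x)$ near $0$ has a multiplier near $y_0$. So $X$ inherits the upper-Lipschitz property from $S_{\rm KKT}$, and Lemma 2.3 gives (ii).

Assume (ii). There can be no sequences $0\ne x_k\to0$ and $p_k=o(|x_k|)$ with

$$G_k:=G(p_k,x_k)\in K\quad\text{and}\quad\langle x_k,Ax_k\rangle+o(|x_k|^2)\le\langle y_0,G_k\rangle. \tag{10}$$

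Indeed, $\langle y_0,G_k\rangle\le0$, so (10) forces $\langle y_0,G_k\rangle=O(|x_k|^2)$. Since $G_k=Bx_k+o(|x_k|)$ by (4), any cluster point $d$ of $x_k/|x_k|$ would lie in $D$ and satisfy $\langle d,Ad\rangle\le0$. We use this observation twice.

If $0$ were not a strict local minimizer, there would be $0\ne x_k\to0$ in $C(0)$ with $f(0,x_k)\le0$. With $p_k=0$ we would have

$$2L(0,x_k,y_0)\le2\langle y_0,G_k\rangle\le\langle y_0,G_k\rangle,$$

which is (10) by (5). So $0$ is a strict local minimizer. Lemmas 2.4 and 2.2 now show that $S$ is locally nonempty-valued.

If $S_{\rm KKT}$ were not locally upper-Lipschitz, then by (7) neither would $X_{\rm KKT}$ be. There would then be $(x_k,y_k)\in S_{\rm KKT}(p_k)$ with $0\ne x_k\to0$ and $p_k=o(|x_k|)$. By (7), $\eta_k:=y_k-y_0=O(|x_k|)$, so (2) and (6) give $Ax_k+B^\top\eta_k=o(|x_k|)$. Take the inner product with $x_k$, and use (4) and $\langle y_k,G_k\rangle=0$:

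$$\langle x_k,Ax_k\rangle+o(|x_k|^2)=-\langle\eta_k,G_k\rangle=\langle y_0,G_k\rangle.$$

This is (10) again, a contradiction. □

The proof in [5] draws on four bodies of results that are absent here:

- the invariance of the upper-Lipschitz property under linearization;
- Robinson's theorem on polyhedral maps;
- the second-order necessary condition under the strict Mangasarian-Fromovitz condition;
- the Aubin property of the constraint map, combined with Berge's theorem.

The treatment of the upper-Lipschitz property in [2, Section 7.1] also uses the first three. The more general theorems of [3] and [10] use graphical derivatives and second-order optimality conditions, and [3] obtains existence as [5] does. These proofs first establish a weak second-order inequality and then exclude equality by a separate argument. Lemma 2.3 replaces both steps by the comparison (9). In addition, the single estimate (7) controls the multipliers and makes the penalty exact, so no theorem on the feasibility of the perturbed constraints is needed.

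Several ingredients are borrowed. The normalized sequences in (10) are classical; see [1] and [13]. The penalty argument goes back to Pietrzykowski [11] and to Han and Mangasarian [7]. Deducing quadratic growth from stability under linear perturbations of the objective is a known idea; see [6] and especially [4]. The link between right-hand side perturbations and second-order properties of the Lagrangian goes back at least to Rockafellar [14]. Our contribution is to combine a tilt of size $\varepsilon t$ with a shift of size $O(t^2)$ in Lemma 2.3, and to organize the proof around that lemma.

## 3. STATIONARY POINTS

A map is *locally single-valued and Lipschitz* around a point of its graph if, near that point, its graph is that of a Lipschitz function defined on a neighborhood of the reference parameter. In our normalization the *Mangasarian-Fromovitz condition* is $Y\cap\ker B^\top=\{0\}$. The *strong second-order sufficient condition* for $y_0$ requires $\langle d,Ad\rangle>0$ for all $d\ne0$ with $\langle b_i,d\rangle=0$ on $I_1$.

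**Theorem 3.1** ([5], Theorem 3.3). *Let $X_{\rm KKT}$ be locally single-valued and Lipschitz around $(p_0,x_0)$, and let $x\in X(p)$ for all $(p,x)$ in its graph near that point. Then the Mangasarian-Fromovitz condition holds, and the strong second-order sufficient condition holds for every multiplier $y_0$.*

*Proof.* Let $y\in Y\cap\ker B^\top$. For $p=(0,-ty,0)$ and small $t>0$ there is a feasible point $x=O(t)$. Then $0\ge\langle y,G(p,x)\rangle=t|y|^2+O(t^2)$, so $y=0$. As in Lemma 2.2, this excludes $\lambda=0$ in (3) for $(p,x)$ near $0$. Hence the graphs of $X$ and $X_{\rm KKT}$ coincide near $0$.

Given a multiplier $y_0$, take $p'=(0,u,0)$ with $u_i=0$ on $I_1$ and $u_i=\tau>0$ on $I_2$. Then $(0,y_0)\in S_{\rm KKT}(p')$. For small $\tau$, we have $0\in X(p')$ and $X$ is locally upper-Lipschitz at $(p',0)$. At the triple $(p',0,y_0)$ the Hessian is still $A$, while the constraints in $I_2$ are inactive. Lemma 2.3, applied at this triple, gives the claim. □

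The relaxation of the constraints in $I_2$ comes from [5]. Because Lemma 2.3 applies to any multiplier, the reduction made there to extreme points of the multiplier set is unnecessary.

## 4. STRONG REGULARITY OF THE KKT SYSTEM

For $q=(v,u)$, let $L_{\rm KKT}(q)$ be the solution set of the linearized system

$$v+Ax+B^\top(y-y_0)=0,\qquad Bx-u\in K,\qquad y\in Y,\qquad\langle y,Bx-u\rangle=0. \tag{11}$$

Following Robinson [12], we call (2) *strongly regular* if $L_{\rm KKT}$ is locally single-valued and Lipschitz around $(0,0,y_0)$. We will use Brouwer's *invariance of domain*: a continuous injection from an open subset of $\mathbb R^N$ into $\mathbb R^N$ has open image.

**Theorem 4.1** ([5], Theorem 4.2). *At $(p_0,x_0,y_0)$, the four conditions below are equivalent:*

(i) *$S$ is locally single-valued and Lipschitz;*

(ii) *$S_{\rm KKT}$ is locally single-valued and Lipschitz, and its graph agrees locally with that of $S$;*

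(iii) *$x_0$ is an isolated point of $X(p_0)$, and* (2) *is strongly regular;*

(iv) *the active gradients $b_i$ are linearly independent, and the strong second-order sufficient condition holds.*

*Proof.* Clearly (ii) implies (i). For the converse, consider the continuous map $(p,x,y)\mapsto(w,x,y+G(p,x))$. It is injective on the graph of $S_{\rm KKT}$: there $y=(y+G)^+$, and $w,x,y,G$ determine $u$ and $v$. Composing it with the function of $p$ given by (i), we get a continuous injection between spaces of equal dimension. Its image is a neighborhood of $(0,0,y_0)$, so every nearby KKT triple lies in the graph of $S$.

(ii) ⇒ (iv). By Lemma 2.2, all multipliers of nearby stationary points are near $y_0$. Thus Theorem 3.1 applies and gives the second-order condition. Let $e=(1,\dots,1)$ and let $\tau>0$ be small. For every sufficiently small $\eta\in\ker B^\top$, the pair $(0,y_0+\tau e+\eta)$ solves (2) for $p=(-\tau B^\top e,0,0)$. Single-valuedness gives $\ker B^\top=\{0\}$.

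(iv) ⇒ (iii). By Theorem 2.5 and Lemma 2.2, $x_0$ is an isolated local minimizer. System (11) is the KKT system for minimizing $\langle v-B^\top y_0,x\rangle+\frac12\langle x,Ax\rangle$ subject to $Bx-u\in K$. This problem has the same $A$, $B$ and $y_0$, so $L_{\rm KKT}$ is locally nonempty-valued by Theorem 2.5.

Write $\Delta$ for differences between two points of a graph near the reference point. It remains to show that $|\Delta(x,y)|=O(|\Delta q|)$. In (11) the constraints in $I_1$ stay active, and $\langle\Delta y,\Delta(Bx-u)\rangle\ge0$. If the estimate failed, normalized differences would have a cluster point $(d,\eta)\ne0$ with

$$Ad+B^\top\eta=0,\qquad\langle b_i,d\rangle=0\text{ on }I_1,\qquad\langle\eta,Bd\rangle\ge0.$$

Then $\langle d,Ad\rangle\le0$, so (iv) gives $d=0$ and then $\eta=0$, a contradiction.

(iii) ⇒ (ii). Each $(x,y)\in S_{\rm KKT}(p)$ belongs to $L_{\rm KKT}(q)$ for

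$$q=\big(\nabla_xL(p,x,y)-Ax-B^\top(y-y_0),\ Bx-G(p,x)\big).$$

This $\mathcal C^1$ function of $(p,x,y)$ vanishes at $(0,0,y_0)$, as does its derivative in $(x,y)$. Hence $\Delta q=O(|\Delta p|)+o(|\Delta(x,y)|)$. Strong regularity then yields $|\Delta(x,y)|=O(|\Delta p|)$ locally on the graph of $S_{\rm KKT}$. In particular $S_{\rm KKT}$ is locally upper-Lipschitz, so Theorem 2.5 supplies a nearby pair in $S(p)$ for each $p$ near $0$. By the same estimate, this is the only nearby KKT pair and it is Lipschitz in $p$. □

The step from (i) to (ii) follows [5], with invariance of domain in place of the lemma of Kummer quoted there. The sufficiency of (iv) for strong regularity, and the passage from (11) to (2), are due to Robinson [12].
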